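# Newton-Type Polynomial Inversion of the Calderón Problem: Algebraic Upper and Lower Bounds in Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the range invariance used to analyze frozen Gauss–Newton methods, an ill-posed equation with injective linearization and analytic nonlinear factor can be inverted locally by polynomials in the exact data, with an error that decays geometrically in the degree. We determine the corresponding type of convergence for the Calderón problem for $-\Delta+q$ in the unit ball of $\mathbb R^d$, $d\ge3$. The potentials are real, are supported in the ball of radius $1/2$, and have $C^k$ norm at most $\varepsilon$, where $\varepsilon$ is small. Every continuous polynomial of degree $m$ in the Dirichlet-to-Neumann map, however large its coefficients, has worst-case uniform error at least $c\,m^{-13(k+1)}\varepsilon|\log\varepsilon|^{-k}$ on exact data. For each fixed $m$ the order in $\varepsilon$ is sharp, so no finite number of inverse Born terms improves the order of accuracy of linearization. For $k\ge 3d+1$, a frozen Newton method applied to determinants of the data attains the error $C\varepsilon\, m^{-(k-d-1)/(2d+1)}$. The two exponents of $m$ do not match. For $k\ge2$ the lower bound also holds for the conductivity problem.

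## 1. Introduction

Newton-type methods solve a nonlinear ill-posed equation

$$F(x)=y \tag{1}$$

by a sequence of regularized linear problems. Here $F$ acts between Hilbert spaces. In [1], Bakushinskii introduced the iteratively regularized Gauss–Newton method. In [2], Mahale and Nair studied a version in which the derivative is frozen at the initial guess $x_0$. In [3], George analyzed the iteration

$$x_{n+1}=x_0+L_\alpha\big[y-F(x_n)+A_0(x_n-x_0)\big],\qquad L_\alpha=(A_0^*A_0+\alpha I)^{-1}A_0^*, \tag{2}$$

with $A_0=F'(x_0)$, under the range invariance condition

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le k_0\|v\|\,\|x-u\|. \tag{3}$$

For exact data, the convergence ratio in [3] is independent of $\alpha$ and can be taken proportional to the initial error.

Take $x_0=0$ and $F(0)=0$. Integration of (3) gives the factorization

$$F(x)=A_0\,r(x),\qquad r(x)=x+O(\|x\|^2), \tag{4}$$

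whose use for coefficient identification is developed by Kaltenbacher in [4]. Suppose that $A_0$ is injective and $r$ is analytic. Apply the Taylor polynomial of $r^{-1}$ of degree $m$ to $L_\alpha y$. Since $L_\alpha A_0\to I$ uniformly on compact sets, a small enough $\alpha$ gives a polynomial $\mathcal P$ of degree $m$ with

$$\|\mathcal P(F(x))-x\|\le (C\varepsilon)^{m+1} \tag{5}$$

on any prescribed compact subset of a small ball $\|x\|\le\varepsilon$. The ill-posedness then affects only the size of the coefficients of $\mathcal P$.

We ask whether anything like (5) holds for the Calderón problem [5]. Let $d\ge3$, let $B_r\subset\mathbb R^d$ be the ball of radius $r$ about the origin, and put $\Omega=B_1$. Let $\Lambda_q$ be the Dirichlet-to-Neumann map of $-\Delta+q$ in $\Omega$, and set

$$F(q)=\Lambda_q-\Lambda_0. \tag{6}$$

For an integer $k\ge1$, consider the class

$$\mathcal B_\varepsilon=\{q\in C^\infty(\mathbb R^d;\mathbb R):\ \operatorname{supp}q\subset\overline B_{1/2},\ \|q\|_{C^k}\le\varepsilon\}. \tag{7}$$

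The operators $F(q)$ have smooth kernels. As data space $Y$ we take the symmetric kernels in $H^\sigma(\partial\Omega\times\partial\Omega)$. The choice of $\sigma\ge0$ affects neither the results nor their constants. Define

$$E_m(\varepsilon)=\inf_{\mathcal P}\ \sup_{q\in\mathcal B_\varepsilon}\|\mathcal P(F(q))-q\|_\infty, \tag{8}$$

where $\mathcal P:Y\to C(\overline\Omega)$ runs over all continuous polynomials of degree at most $m$. The data in (8) are exact, and no bound is imposed on the coefficients.

Uniqueness for (6) is due to Sylvester and Uhlmann [6], and reconstruction procedures to Nachman [7] and Novikov [8]. In [9], Mandache proved exponential instability; see also [10, 11]. Instability gives no lower bound for (8). For example, the linearized problem is exponentially unstable, yet its analogue of $E_1$ is zero.

Recently, Daudé, Macià, Meroño, and Nicoleau [12] obtained a factorization of type (4) for radial potentials, with a Hölder stable nonlinear part. Castro, Macià, Meroño, and Sánchez-Mendoza [13] pursued this approach for planar conductivities. The best known polynomial methods are the inverse Born series of Moskow and Schotland [14], applied to the Calderón problem in [15], and the series reversion of Garde and Hyvönen [16]. Their convergence theory concerns a fixed regularized linear inverse or a restricted space of unknowns.

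In this paper we prove that, for small $\varepsilon$ and every $m\ge1$,

$$E_m(\varepsilon)\ge c\,m^{-13(k+1)}\,\varepsilon\,|\log\varepsilon|^{-k}. \tag{9}$$

In the opposite direction,

$$E_m(\varepsilon)\le C\varepsilon|\log\varepsilon|^{-k},\qquad\text{and}\qquad E_m(\varepsilon)\le C\varepsilon\,m^{-(k-d-1)/(2d+1)}\ \text{ if }k\ge3d+1. \tag{10}$$

Thus all fixed degrees have the same order of accuracy in $\varepsilon$, and no sequence of polynomial methods converges geometrically in the degree on $\mathcal B_\varepsilon$. We also show that no polynomial transformation of the data produces a stable factorization with an injective linear factor.

The main step is to show that a polynomial which is bounded on the exact data has automatically bounded coefficients. To see these coefficients one would like to use nonlocal potentials that couple distant points. We imitate such potentials, inside a single Taylor coefficient of $\mathcal P\circ F$, by chains of multipole scatterers of high order.

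The first bound in (10) is Calderón's argument [5]. The second uses the scattering data of [7, 8], Hähner's periodic Green's operator [17], weighted Fourier norms as in [18], and a fixed point iteration similar to that of Alberti and Santacesaria [19]. What we add there is the control of the degree.

Section 2 proves the bound on the coefficients, and Section 3 derives the lower bounds. Section 4 constructs the Newton-type method. Section 5 treats examples, including impedance tomography, and Section 6 concludes.

## 2. Polynomials Bounded on the Exact Data

Throughout, $c$ and $C$ are positive constants depending only on $d$ and $k$, and $0<\varepsilon\le\varepsilon_0(d,k)$.

Let $G$ be the Dirichlet Green's function of $-\Delta$ in $\Omega$, and let $G_0(x,x')=c_d|x-x'|^{2-d}$ be the fundamental solution. Then $0\le G\le G_0$. On $B_{1/2}\times B_{1/2}$, the difference $G-G_0$ is bounded and harmonic in each variable.

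We regard the elements of $Y$ as bilinear forms on harmonic functions, through their boundary values. Green's formula gives

$$F(q)(f,g)=\int f\,T_qg,\qquad T_q=q(I+Gq)^{-1}=q-qGq+qGqGq-\cdots. \tag{11}$$

For real or complex $q$ with $\|q\|_\infty\le c$, the kernel of $T_q$ is a measure on $(\operatorname{supp}q)^2$ of total variation at most $1$.

**Assumption 1.** $P:Y\to\mathbb R$ is a continuous polynomial of degree at most $m$, and $|P(F(q))|\le1$ for all $q\in\mathcal B_\varepsilon$.

Write $P(y)=P(0)+\sum_{j=1}^mP_j(y,\dots,y)$ with symmetric multilinear forms $P_j$. For $x,x'\in\Omega$, let $[x,x']\in Y$ be the form $\frac12(f(x)g(x')+f(x')g(x))$. Define

$$H_j(x_1,x_1',\dots,x_j,x_j')=j!\,P_j([x_1,x_1'],\dots,[x_j,x_j']), \tag{12}$$

and put $H_j=0$ for $j>m$. These functions are harmonic in each variable. By (11),

$$P(F(q))=P(0)+\sum_{j=1}^m\frac1{j!}\int H_j\,dT_q^{\otimes j}. \tag{13}$$

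Let $M(r)$ be the maximum of $1$ and of all values $|H_j|$ with arguments in $\overline B_r$. It is finite for $r<1$. Formula (13) extends $P\circ F$ holomorphically to complex potentials, with

$$|P(F(q))|\le3M(r)\qquad\text{if }\operatorname{supp}q\subset\overline B_r,\ \ \|q\|_\infty\le c. \tag{14}$$

**Remark 2.** We use the two-constants theorem in the following form. If $f$ is holomorphic with $|f|\le A$ in the unit disc, and $|f|\le a\le A$ on $(-1,1)$, then $|f(\zeta)|\le\sqrt{aA}$ for $|\zeta|\le1/4$. Indeed, the harmonic measure of the arc in either half-disc is at most $(4/\pi)\arctan|\zeta|<1/2$.

Let $\mathcal H_J$ be the space of real homogeneous harmonic polynomials of degree $J$, with the inner product of normalized measure on the unit sphere. Let $\psi_e\in\mathcal H_J$ be the zonal harmonic of norm one with pole $e$. Then $\psi_e(e)^2=\dim\mathcal H_J\le CJ^{d-2}$, and $f(e)=\psi_e(e)\langle f,\psi_e\rangle$ for $f\in\mathcal H_J$.

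For $1/4\le r<r+\tau\le1/2$, put

$$n=\lceil Cm^3\log(m/\tau)\rceil,\qquad b=c\,\tau/m^3, \tag{15}$$

with constants fixed by the next lemma. A *chain* is a finite sequence of points. Its first and last points are its *ends*, and the others are its *relays*.

**Lemma 3.** *Let $J\ge C$. Suppose that at most $m$ disjoint pairs of points of $\overline B_{r+\tau/2}$ are given, all the points being at mutual distance at least $\tau/(4m)$. The pairs can be joined by disjoint chains, with radii $a_u\ge b$ assigned to the relays and $a_u=0$ to the ends, so that the following hold.*

*(a) There are at most $n$ points in all, and $B(u,2\max\{a_u,b\})\subset B_{r+\tau}$ for each of them.*

*(b) Let $v$ be next to a relay $u$ in its chain. Then $|u-v|/(2a_u)\in[0.9,1.1]$ if $v$ is a relay, and $|u-v|/a_u\in[0.9,1.1]$ if $v$ is an end.*

*(c) All other pairs of distinct points satisfy $|u-v|\ge1.5(a_u+a_v)$.*

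*(d) Each chain runs along two segments that meet at a relay. Their directions $e,e'$ satisfy $|\langle\psi_e,\psi_{e'}\rangle|\ge cJ^{-d}$.*

*Proof.* Consider a pair with distance $L$ and midpoint $p$. Its corner $p^*$ will be chosen in the ball $B((1-L/10)p,\,L/80)$. Every such choice satisfies

$$|p^*-p|<L/10,\qquad |p^*|\le r+\tau/2-L/80. \tag{16}$$

For each of the two ends $z$, put $v_z=(p^*-z)/L$.

Let $\theta$ be the angle at $p^*$ and let $\lambda=(d-2)/2$. The inner product in (d) is, up to sign, the normalized Gegenbauer polynomial $C_J^\lambda(\cos\theta)/C_J^\lambda(1)$. By Darboux's formula [20, Theorem 8.21.8], this equals

$$c_\lambda(J\sin\theta)^{-\lambda}\big[\cos((J+\lambda)\theta-\lambda\pi/2)+O(1/J)\big],\qquad c_\lambda>0,$$

uniformly on compact subsets of $(0,\pi)$. Hence, for small $c$ and large $J$, the angles violating (d) form a set of arbitrarily small measure. The image under $p^*\mapsto\theta$ of normalized Lebesgue measure on $B(p,L/10)$ is absolutely continuous and independent of the pair. We may therefore arrange that (d) holds on at least half of the ball of allowed corners.

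Now choose the corners one after another. For both ends $z$ of the current pair, require that $v_z$ have distance at least $\kappa$ from

- the line $\mathbb R(z-z')$, for every other end $z'$;
- the plane spanned by $z-z'$ and $v_{z'}$, for every end $z'$ of an earlier pair.

There are at most $8m$ conditions. Since $d\ge3$, each excludes a fraction at most $C\kappa$ of the ball. With $\kappa=c/m$, they can all be met together with (d).

Let $z'$ belong to an earlier pair than $z$, and let $w=(z+tv_z)-(z'+t'v_{z'})$ with $t,t'\ge0$. The conditions give $\kappa t\le|w|$ and $\kappa t'\le|w|+t$. Also $|z-z'|\le|w|+t+t'$. Therefore

$$|w|\ge c\kappa^2(\tau/m+t+t'). \tag{17}$$

On each broken line, let $\omega(x)$ be $\tau/m$ plus the distance from $x$ to the nearer of its two ends. Put $\ell=c\,m^{-2}$ with $c$ small. In the metric $ds/(\ell\omega)$, a segment from an end to its corner has length $s_*$ with

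$$c/\ell\le s_*\le C\ell^{-1}\log(m/\tau).$$

Place relays at the metric distances $(i-\frac12)s_*/(\lceil s_*\rceil-\frac12)$ from the end, for $1\le i\le\lceil s_*\rceil$. The last of these is the corner. Put $a_u=\ell\omega(u)/2$ for relays, and $b=\ell\tau/(2m)$.

The count in (a) follows. By (16) and convexity, $r+\tau-|x|\ge c\,\omega(x)$ on each broken line, which gives the inclusion in (a).

A full step has metric length $1+O(\ell)$. Since $\omega$ is $1$-Lipschitz, it changes by a factor $1+O(\ell)$ over a bounded number of steps. This proves (b).

For points on different chains, (c) follows from (17). On one chain, (16) shows that each chord is at least $0.9$ times the corresponding arc. Suppose that $u$ is a relay, $a_u\ge a_v$, and $v$ is not next to $u$. The arc between them has length at least $(4-O(\ell))a_u$ if $v$ is a relay, and at least $(3-O(\ell))a_u$ if $v$ is an end. This proves (c). $\square$

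**Lemma 4.** *There are constants $C_0,c_0$ such that, under Assumption 1 and with $n$ as in (15),*

$$\log M(r+\tau)\ge C_0\big(n^4+n|\log\varepsilon|\big)\quad\Longrightarrow\quad M(r)\le M(r+\tau)^{1-c_0/n^2}. \tag{18}$$

*Proof.* Write $M=M(r+\tau)$. The letter $K$ denotes changing factors bounded by $e^{Cn^2}$. Since $\log(1/b)\le Cn$, these include $n!$, $C^n$, and $b^{-Cn}$. Set

$$J=\lfloor c_1n^{-2}\log M\rfloor. \tag{19}$$

We shall first choose $c_1$ small and then $C_0$ large. In particular, $J/n^2$ can be made as large as needed.

*Step 1: the points.* We may assume $M(r)>1$. Choose $j$ and $2j$ arguments in $\overline B_r$ at which $|H_j|=M(r)$. By the maximum principle, applied to one variable at a time, the $i$th argument can be moved to the sphere of radius $r+i\tau/(4m)$ without decreasing $|H_j|$. The resulting set $\Sigma\subset\overline B_{r+\tau/2}$ consists of $2j$ points at mutual distance at least $\tau/(4m)$.

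Take any $i\le j$ disjoint pairs from $\Sigma$ and join them by Lemma 3. Let $\mathcal V$ be the set of all points of the chains, and let $\nu=|\mathcal V|\le n$. Put $b_u=\max\{a_u,b\}/5$. The balls $B(u,2b_u)$ are disjoint.

*Step 2: a Taylor coefficient of $P\circ F$.* A *cover* $\mathcal C$ is a partition of $\mathcal V$ into directed paths, where paths of one point are allowed. Let $|\mathcal C|$ be the number of paths. A *link* is a pair of consecutive points of a path. For $\mathbf x=(x_u)_{u\in\mathcal V}$ with $x_u\in B(u,b_u)$, define

$$W(\mathbf x)=\sum_{\mathcal C}(-1)^{\nu-|\mathcal C|}\,H_{|\mathcal C|}(\mathcal C;\mathbf x)\prod_{\text{links }uv}G(x_u,x_v). \tag{20}$$

Here the arguments of $H_{|\mathcal C|}$ are the variables of the first and last point of each path. By (11) and (13), if $\phi_u\in C_c^\infty(B(u,b_u))$, then the coefficient of $\prod_ut_u$ in $P(F(\sum_ut_u\phi_u))$ is $\int W\prod_u\phi_u(x_u)\,d\mathbf x$.

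There are at most $\nu!\,2^\nu$ covers. On the balls $B(u,1.5b_u)$, each factor in (20) is harmonic in each of its arguments, with $G\le Cb^{2-d}$ and $|H_{|\mathcal C|}|\le M$. Poisson's formula in each argument extends $W$ holomorphically to the product of the complex $cb_u$-neighborhoods of the balls $B(u,b_u)$. There

$$|W|+|\nabla W|\le KM. \tag{21}$$

*Step 3: Assumption 1 improves (21).* Fix real $x_u\in B(u,b_u/2)$. Let $\phi_u$ be a standard mollifier centered at $x_u$, of radius

$$\rho=(b/10)\,M^{-1/(4(k+d)n)}.$$

Consider

$$g(t)=2^{-\nu}\sum_{s\in\{\pm1\}^{\mathcal V}}\Big(\prod_us_u\Big)\,P\Big(F\Big(t\sum_us_u\phi_u\Big)\Big).$$

Its coefficient of $t^\nu$ is $\int W\prod\phi_u$. Put $t_0=c\varepsilon\rho^{k+d}$. For $|t|\le t_0$, we have $|g|\le3M$ by (14), and $|g|\le1$ if $t$ is real. Remark 2 and Cauchy's estimate give

$$\Big|\int W\prod\phi_u\Big|\le(4/t_0)^\nu\sqrt{3M}\le K\varepsilon^{-n}M^{3/4}.$$

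By (21), this integral differs from $W(\mathbf x)$ by at most $KM\rho$. Since $M\ge\varepsilon^{-8n}$, we obtain $|W(\mathbf x)|\le KM^{1-c/n}$.

Next apply Remark 2 to $\zeta\mapsto W(\operatorname{Re}\mathbf x+4\zeta\operatorname{Im}\mathbf x)$ at $\zeta=\mathrm i/4$. With smaller constants $c$, this gives

$$|W(\mathbf x)|\le KM^{1-c/n}\qquad\text{for complex }x_u\text{ with }|x_u-u|\le cb_u. \tag{22}$$

*Step 4: multipoles.* Let $u$ be a relay. For $f$ analytic near $u$, let $\mathcal D_uf$ be the mean over the unit sphere of the homogeneous Taylor part of degree $2J$ of $f(u+a_u\,\cdot)$. Let $\mathcal DW$ be the number obtained by applying $\mathcal D_u$ in every relay variable and setting $x_u=u$ at the ends. Since $a_u=5b_u$, Cauchy's estimate and (22) yield

$$|\mathcal DW|\le e^{CJn}KM^{1-c/n}. \tag{23}$$

For harmonic $f$, let $\pi_uf\in\mathcal H_J$ be the Taylor part of degree $J$ of $f(u+a_u\,\cdot)$. Orthogonality of spherical harmonics gives

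$$\|\pi_uf\|\le\beta^{-J}\sup_{B(u,\beta a_u)}|f| \tag{24}$$

whenever $f$ is harmonic in the indicated ball. If $f(x,x')$ is harmonic in each variable, it also gives

$$\mathcal D_u[f(x,x)]=\operatorname{tr}\big((\pi_u\otimes\pi_u)f\big). \tag{25}$$

Each relay variable occurs exactly twice in each term of (20). Call these occurrences *legs*. By (25), applying $\mathcal D$ to a term amounts to applying $\pi_u$ to every leg and contracting the two legs of each relay. In an orthonormal basis of $\mathcal H_J$, the result is a sum of at most $J^{Cn}$ products.

Whenever a link joins neighbors in one of our chains, split its factor as $G=G_0+(G-G_0)$, and call the factor $G_0$ *principal*. After this expansion there are at most $\nu!\,4^\nu$ terms. For neighbors $u,v$ in a chain, put

$$w_{uv}=\Big(\frac{4a_ua_v}{|u-v|^2}\Big)^J\ \text{ for two relays},\qquad w_{uv}=\Big(\frac{a_u}{|u-v|}\Big)^J\ \text{ if }v\text{ is an end}.$$

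Let $w$ be the product of all the $w_{uv}$. We record three estimates.

(i) After applying the $\pi_u$, the entries of a principal factor are at most $C(J/b)^{d-2}w_{uv}$. To see this, use (24) on balls of radius $(1-1/J)|u-v|/2$ for two relays, or of radius $(1-1/J)|u-v|$ when $v$ is an end.

(ii) A principal factor has $l=1$ or $2$ legs, and $w_{uv}\ge1.1^{-Jl}$ by Lemma 3(b). In particular, $w\ge1.1^{-2Jn}$.

(iii) Any other link factor with $l$ legs has entries at most $Cb^{2-d}\,1.4^{-Jl}$. A factor $H_{|\mathcal C|}$ with $l$ legs has entries at most $M\,1.4^{-Jl}$. This follows from (24) with $\beta=1.4$, Lemma 3(a) and (c), and the boundedness of $G-G_0$.

Suppose that a term lacks at least one principal factor. Its nonprincipal factors carry exactly as many legs as the missing principal factors would, and this number is positive. By (i)–(iii), all such terms together contribute at most

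$$KJ^{Cn}\,w\,(1.1/1.4)^JM\le KJ^{Cn}\,w\,e^{-J/5}M \tag{26}$$

to $\mathcal DW$.

*Step 5: the main terms.* In the remaining terms every chain is intact and all its link factors are principal. The contractions along the chains produce the same scalar $\mathcal A$ in each of these terms. We claim that

$$|\mathcal A|\ge J^{-Cn}w. \tag{27}$$

Consider a segment with direction $e$. If $v$ is its end and $u$ the first relay, then $\pi_uG_0(\cdot,v)$ is a multiple of $\psi_e$. Its value at $e$ has modulus

$$c_d|u-v|^{2-d}\binom{J+d-3}{J}w_{uv}\ge c\,w_{uv}.$$

For neighboring relays $u,v$ on the segment, the tensor $(\pi_u\otimes\pi_v)G_0$ is invariant under the orthogonal maps fixing $e$. Hence $\psi_e$ is an eigenvector of this tensor and of its transpose. The eigenvalue is the value of the tensor at $(e,e)$ divided by $\dim\mathcal H_J$. That value is the coefficient of $t^Jt'^J$ in $G_0(u+ta_ue,\,v+t'a_ve)$, and its modulus is

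$$c_d|u-v|^{2-d}\binom{2J+d-3}{2J}\binom{2J}{J}4^{-J}w_{uv}\ge cJ^{-1}w_{uv}.$$

Contracting from both ends of a chain toward its corner leaves the factor $\langle\psi_e,\psi_{e'}\rangle$. Lemma 3(d) now proves (27).

Among these terms, $2^i$ have no further links; they correspond to the orientations of the $i$ chains. Each equals $(-1)^{\nu-i}\mathcal A$ times the value of $H_i$ at the chosen pairs. In all the others, some chains are joined end to end. Such a term contains $H_{i'}$ with $i'<i$, evaluated at distinct points of $\Sigma$, and at most $m$ extra factors $G\le C(m/\tau)^{d-2}$. There are at most $m!\,4^m$ terms of this kind.

Let $S_i$ be the maximum of $|H_i|$ over all choices of $2i$ distinct points of $\Sigma$, and put $S_0=0$. Combining (23), (26), and (27), we get

$$S_i\le KJ^{Cn}\big(e^{CJn}M^{1-c/n}+e^{-J/5}M\big)+(Cm/\tau)^{Cm}\max_{i'<i}S_{i'}. \tag{28}$$

For small $c_1$ in (19), the first term in parentheses is at most the second. Iterating (28) costs a factor $(Cm/\tau)^{Cm^2}\le K$. Thus

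$$M(r)\le S_j\le KJ^{Cn}e^{-J/5}M.$$

For large $C_0$ we have $KJ^{Cn}\le e^{J/10}$, and (18) follows from (19). $\square$

We can now bound the coefficients of $P$ in terms of its degree and $\varepsilon$ alone.

**Theorem 5.** *Under Assumption 1,*

$$\log M(1/4)\le\mathcal N:=C\,m^{13}|\log\varepsilon|. \tag{29}$$

*Proof.* Put $\tau_i=1/(8i^2)$, $r_1=1/4$, and $r_{i+1}=r_i+\tau_i$. All $r_i$ are below $1/2$. Let $n_i$ be given by (15) with $\tau=\tau_i$, and set

$$\mu_i=\log M(r_i),\qquad \Theta_i=C_0(n_i^4+n_i|\log\varepsilon|),\qquad \lambda_i=1+c_0(i-1)/n_i^2.$$

For $i\le m^7$ we have $n_i\le Cn_1$. For $i>m^7$ we have $n_i\le Cn_1\log(2i)$ and $n_i\le Ci^{3/7}\log(2i)$. In both cases,

$$\Theta_i/\Theta_1\le(n_i/n_1)^4\le C_2\lambda_i$$

with a constant $C_2$.

Suppose that $\mu_1\ge C_2\Theta_1$. We show by induction that $\mu_i\ge\lambda_i\mu_1$. If this holds for $i$, then $\mu_{i+1}\ge\mu_i\ge\Theta_i$. Lemma 4 gives

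$$\mu_{i+1}\ge(1+c_0/n_i^2)\mu_i\ge\lambda_{i+1}\mu_1.$$

Since $\lambda_i\to\infty$, this contradicts $M(1/2)<\infty$. Hence $\mu_1<C_2\Theta_1$. As $n_1\le Cm^3\log(2m)$, we obtain (29). $\square$

## 3. Error Analysis

We test polynomial methods on oscillating potentials. For each integer $l\ge1$ there is a cutoff $\chi_l\in C_c^\infty(B_{1/8})$, equal to $1$ on $B_{1/16}$, with $|\partial^\beta\chi_l|\le(Cl)^{|\beta|}$ for $|\beta|\le l$ [21, Theorem 1.4.2]. For large $N$, put $l=\lfloor cN\rfloor$ and

$$h_N(x)=\chi_l(x)\cos(Nx_1).$$

Then $h_N(0)=1$ and $\|h_N\|_{C^k}\le CN^k$.

Under Assumption 1, let $f(x)=H_1(x,x)$, so that $P_1(A_0h)=\int fh$. Theorem 5 and interior estimates for harmonic functions give $|\partial^\beta f|\le e^{\mathcal N}C^{|\beta|+1}|\beta|!$ on $B_{1/8}$. The same bound holds for $\Delta f$. Integrating by parts $l$ times in $x_1$, we find

$$\Big|\int fh_N\Big|+\Big|\int f\,\Delta h_N\Big|\le Ce^{\mathcal N}(Cl/N)^l\le Ce^{\mathcal N-cN}. \tag{30}$$

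### 3.1. Lower Bounds for Exact Data

The following is the main result of the paper.

**Theorem 6.** *Let $d\ge3$, $k\ge1$, and $\varepsilon\le\varepsilon_0(d,k)$. Every continuous polynomial $P:Y\to\mathbb R$ of degree at most $m$, $m\ge1$, satisfies*

$$\sup_{q\in\mathcal B_\varepsilon}|P(F(q))-q(0)|\ge c\,m^{-13(k+1)}\varepsilon|\log\varepsilon|^{-k}. \tag{31}$$

*In particular, (9) holds.*

*Proof.* Denote the left side by $\eta$. We may assume $\eta\le\varepsilon$, and then Assumption 1 holds. Choose $N=C\mathcal N$ so that the right side of (30) is at most $1/2$. Put $h=c\varepsilon N^{-k}h_N\in\mathcal B_\varepsilon$ and

$$g(t)=P(F(th))-th(0).$$

Then $|g|\le\eta$ on $[-1,1]$, while $|g'(0)|\ge h(0)/2$ by (30). By (14) and (29), $g$ is holomorphic and bounded by $4e^{\mathcal N}$ for $|t|\le\varepsilon^{-1/2}$.

Let $p=\lceil4\mathcal N/|\log\varepsilon|\rceil+2\le Cm^{13}$. On $[-1,1]$, the Taylor polynomial of $g$ of degree $p$ differs from $g$ by at most $8\varepsilon e^{-\mathcal N}$. Bernstein's inequality at the midpoint of this interval gives

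$$c\,\varepsilon\,\mathcal N^{-k}\le|g'(0)|\le p\,(\eta+8\varepsilon e^{-\mathcal N}).$$

Since $\mathcal N$ is large and $p\le C\mathcal N$, the last term can be absorbed on the left. This proves (31). $\square$

In particular, corrections of bounded degree cannot compensate for removing the regularization.

**Corollary 7.** *Fix $m$ and $\varepsilon\le\varepsilon_0$. Let $\mathcal P_\alpha:Y\to L^1(\Omega)$ be continuous polynomials of degree at most $m$. Suppose that their linear parts $L_\alpha$ satisfy $L_\alpha A_0h\to h$ in distributions as $\alpha\to0$, for every $h\in C_c^\infty(B_{1/4})$. Then*

$$\sup_{q\in\mathcal B_\varepsilon}\|\mathcal P_\alpha(F(q))\|_{L^1}\to\infty\qquad(\alpha\to0).$$

*Proof.* Suppose that the supremum is at most $R$ along a sequence $\alpha\to0$. The polynomials $R^{-1}\int h_N\,\mathcal P_\alpha(\cdot)$ satisfy Assumption 1. Applying (30) and letting $\alpha\to0$ gives $\|h_N\|_{L^2}^2\le CRe^{\mathcal N-cN}$. This is false for large $N$. $\square$

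### 3.2. Polynomial Transformations of the Data

Theorem 5 also extends exponential instability to every polynomial change of the data. The comparison of dimensions below follows the idea of [9].

**Theorem 8.** *Fix $\varepsilon\le\varepsilon_0$. For every large $N$ there is $h\in\mathcal B_\varepsilon$ with $\|h\|_\infty=c\varepsilon N^{-k}$ such that, for every $m$ and every $P$ satisfying Assumption 1,*

$$|P(F(h))-P(F(-h))|\le Ce^{\mathcal N-c\sqrt N}. \tag{32}$$

*Consequently, there is no identity*

$$\mathcal Q(F(q))=A\,r(q),\qquad q\in\mathcal B_\varepsilon, \tag{33}$$

*in which $\mathcal Q$ is a continuous polynomial on $Y$, $A$ is an injective bounded linear operator between Hilbert spaces, and $r$ is a bounded map satisfying $\|q-q'\|_\infty\le C'\|r(q)-r(q')\|^\theta$ for some $C',\theta>0$.*

*Proof.* There is $r_0=r_0(d)>0$ with the following property. On $B_{r_0}^2$, any function that is separately harmonic and bounded by $e^{\mathcal N}$ on $B_{1/4}^2$ differs from its Taylor polynomial of degree $L$ by at most $Ce^{\mathcal N}2^{-L}$.

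Take the span of at least $cN^d$ disjoint translates of a bump $\phi(N\,\cdot)$ in $B_{r_0}$. On this space $\|h\|_{C^k}\le CN^k\|h\|_\infty$. Map its sphere $\|h\|_\infty=c\varepsilon N^{-k}$ to the moments of degree at most $L$ of the measure $T_h-T_{-h}$. This map is continuous and odd, and it has at most $(L+1)^{2d}$ components. For $L=\lfloor c\sqrt N\rfloor$, it has a zero $h$ by the Borsuk–Ulam theorem.

In (13), write $T_h^{\otimes j}-T_{-h}^{\otimes j}$ as a sum of $j$ products, each containing one factor $T_h-T_{-h}$. Subtract the Taylor polynomial of $H_j$ in the corresponding two variables. This gives (32).

Now suppose that (33) holds with $\|r\|\le R$. For $\alpha>0$ and $\|v\|\le1$, the polynomials

$$R^{-1}\big\langle(A^*A+\alpha I)^{-1}A^*\mathcal Q(\cdot),\,v\big\rangle$$

satisfy Assumption 1, all with the same $m$. Letting $\alpha\to0$ in (32) gives $\|r(h)-r(-h)\|\le CRe^{\mathcal N-c\sqrt N}$. For large $N$ this contradicts the Hölder estimate. $\square$

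## 4. Construction of a Newton-Type Method

Although no fixed degree restores (4), a degree polynomial in $N$ is enough at resolution $N$.

Write $\hat p(\xi)=\int e^{-\mathrm i\xi\cdot x}p(x)\,dx$. Let $X$ be the Banach space of complex functions supported in $\overline B_{3/4}$, with the norm

$$\|p\|_X=\sup_{\xi\in\mathbb R^d}(1+|\xi|)^{d+1}|\hat p(\xi)|.$$

Then $\|p\|_\infty\le C\|p\|_X$. For $N\ge2$, let $V_N$ be the space of complex functions on $\{\xi\in\mathbb Z^d:|\xi|\le N\}$, with the same weighted maximum norm.

For each such $\xi$, choose orthonormal $e_1,e_2\perp\xi$ and put

$$\zeta_\pm=-\frac{\mathrm i\xi}2\pm\Big(Ne_1+\mathrm i\sqrt{N^2-|\xi|^2/4}\;e_2\Big). \tag{34}$$

The functions $f_\pm=e^{\zeta_\pm\cdot x}$ are harmonic, and $f_+f_-=e^{-\mathrm i\xi\cdot x}$.

**Lemma 9.** *There is $\rho>0$, independent of $N$, with the following property. There are a holomorphic map $p\mapsto t_p\in V_N$ on $\|p\|_X<2\rho$ and complex polynomials $D_\xi,U_\xi$ in the data, of degree at most $CN^{d-1}$, such that $D_\xi(F(p))\ne0$ and*

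$$t_p(\xi)=\frac{U_\xi(F(p))}{D_\xi(F(p))},\qquad \|t_p-\hat p\|_{V_N}\le C\|p\|_X^2,\qquad |\log D_\xi(F(p))|\le CN^d. \tag{35}$$

*The logarithm is the holomorphic branch that vanishes at $p=0$.*

*Proof.* Use orthonormal coordinates whose first axis is $e_1$. Following [17], put

$$gf(x)=(2\pi)^{-d}\sum_{\kappa\in\mathbb Z^d+e_1/2}\frac{\hat f(\kappa)\,e^{\mathrm i\kappa\cdot x}}{|\kappa|^2-2\mathrm i\zeta_+\cdot\kappa}. \tag{36}$$

The imaginary parts of the denominators have modulus at least $N$. Hence $\|g\|\le1/N$ on $L^2(\Omega)$.

The operator $G_\zeta=f_+\,g\,f_+^{-1}$ is a right inverse of $-\Delta$ in $\Omega$, and a left inverse on $C_c^\infty(\Omega)$. Therefore $S=G_\zeta-G$ satisfies $S=\Pi S\Pi$, where $\Pi$ is the orthogonal projection of $L^2(\Omega)$ onto the harmonic functions. Also $\|S\|\le Ce^{2N}$.

Let $\Pi'$ project onto the harmonic polynomials of degree at most $40N$. Its rank is at most $CN^{d-1}$. By orthogonality on concentric balls, $\|1_{B_{3/4}}(\Pi-\Pi')\|\le(3/4)^{40N}$. Put

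$$S'=\Pi'S\Pi',\qquad g'=f_+^{-1}(G+S')f_+.$$

On $L^2(B_{3/4})$ we then have $\|g'-g\|\le Ce^{4N}(3/4)^{40N}\le Ce^{-N}$. For $\|p\|_X\le c$ we may thus define

$$t_p(\xi)=\int e^{-\mathrm i\xi\cdot x}\,p\,(I+g'p)^{-1}1\,dx.$$

Replacing $g'$ by $g$ changes this by at most $Ce^{-N}\|p\|_\infty^2$. By (36) and convolution of the weights $(1+|\xi|)^{-d-1}$, we have $\|p\,gf\|_X\le C\|p\|_X\|f\|_X$. The Neumann series now gives the second assertion of (35).

Next, $I+(G+S')p=(I+S'T_p)(I+Gp)$. Hence $I+S'T_p$ is invertible, and

$$t_p(\xi)=\int f_-\big[T_p-T_p(I+S'T_p)^{-1}S'T_p\big]f_+. \tag{37}$$

Let $D_\xi$ be the determinant of $I+S'T_p$ on the range of $\Pi'$. It does not vanish. In this determinant and in (37), the operator $T_p$ is paired only with harmonic functions. By (11), those pairings are linear functionals of $F(p)$. Cramer's rule gives the polynomial $U_\xi$ and the bound on the degrees.

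Finally, $|D_\xi(F(p))|\le(Ce^{2N})^{CN^{d-1}}$ on a fixed complex ball, and $D_\xi(0)=1$. The Borel–Carathéodory inequality on complex lines through $0$ bounds the logarithm by $CN^d$ on the ball of half that radius. $\square$

Fix $\chi\in C_c^\infty(B_{3/4})$ equal to $1$ on $B_{1/2}$. Define $\mathcal R:V_N\to X$ by

$$\mathcal Rz=(2\pi)^{-d}\chi\sum_{|\xi|\le N}z(\xi)e^{\mathrm i\xi\cdot x}.$$

Then $\|\mathcal R\|\le C$. Let $k\ge d+1$ and $q\in\mathcal B_\varepsilon$. Since $|\hat q(\xi)|\le C\varepsilon(1+|\xi|)^{-k}$, we have $\|q\|_X\le C\varepsilon$ and $\|q-\mathcal R\hat q\|_X\le C\varepsilon N^{d+1-k}$.

For the equation $t_p=z$, the frozen iteration (2) with $\mathcal R$ in place of $L_\alpha$ reads

$$p_{i+1}=\mathcal R\,(z-t_{p_i}+\hat p_i),\qquad p_0=0. \tag{38}$$

Decrease $\rho$ if necessary. By (35) and Cauchy's estimate, (38) is a contraction of $\|p\|_X\le\rho$ with ratio $1/2$ whenever $\|z\|\le c$. Its limit $\Psi_N(z)$ is holomorphic in $z$, and $\|\Psi_N(z)\|_X\le C\|z\|$. Comparing the fixed point with $q$ gives

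$$\|\Psi_N(t_q)-q\|_X\le2\|q-\mathcal R\hat q\|_X\le C\varepsilon N^{d+1-k}. \tag{39}$$

It remains to eliminate the division by $D_\xi$, whose size may vary exponentially. We predict this size from a coarser reconstruction.

### 4.1. Algorithm

Polynomials $\mathcal P_N:Y\to X$, $N\ge2$, are defined recursively as follows. Put $I_N=\lceil k\log_2N\rceil$.

(1) Set $\tilde q=0$ if $N\le4$, and $\tilde q=\mathcal P_{\sqrt N}(y)$ otherwise.

(2) Let $Q_\xi$ be the Taylor polynomial at $0$, of degree $\lceil CN^d\rceil$, of $p\mapsto1/D_\xi(F(p))$.

(3) Compute

$$\tilde t(\xi)=U_\xi(y)\,Q_\xi(\tilde q)\sum_{i=0}^{I_N-1}\big(1-Q_\xi(\tilde q)D_\xi(y)\big)^i.$$

(4) Let $\mathcal P_N(y)$ be the Taylor polynomial of $\Psi_N$ of degree $I_N$, evaluated at $\tilde t$.

**Theorem 10.** *Let $d\ge3$ and $\varepsilon\le\varepsilon_0(d,k)$. The first bound in (10) holds for all $k,m\ge1$. If $k\ge3d+1$, then*

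$$\deg\mathcal P_N\le CN^{2d+1},\qquad \sup_{q\in\mathcal B_\varepsilon}\|\mathcal P_N(F(q))-q\|_X\le C_3\,\varepsilon N^{d+1-k}, \tag{40}$$

*with $C_3=C_3(d,k)$, and the second bound in (10) holds.*

*Proof.* By (11) and (34),

$$F(q)(f_-,f_+)=\hat q(\xi)+O(\varepsilon^2e^{CN}).$$

Use these numbers as Fourier coefficients, with a smooth frequency cutoff equal to $1$ for $|\xi|\le N/2$ and to $0$ for $|\xi|\ge N$. By Jackson's estimate, this linear method has error at most $C\varepsilon N^{-k}+C\varepsilon^2e^{CN}$. The choice $N=c|\log\varepsilon|$ proves the first bound in (10).

We prove the error bound in (40) by induction along the recursion, with $y=F(q)$. By (35), both $D_\xi(F(p))$ and its reciprocal are bounded by $e^{CN^d}$ on $\|p\|_X<2\rho$. A large enough constant in step (2) therefore ensures that

$$|Q_\xi(p)D_\xi(F(p))-1|\le1/10\qquad\text{for }\|p\|_X\le\rho.$$

Since $k\ge3d+1$, the induction hypothesis gives $\|\tilde q-q\|_X\le C(1+C_3)\varepsilon N^{-d}$. This also holds for $N\le4$. For small $\varepsilon_0$, both $q$ and $\tilde q$ lie in the ball of radius $\rho$, and Cauchy's estimate gives

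$$|\log D_\xi(F(q))-\log D_\xi(F(\tilde q))|\le CN^d\|q-\tilde q\|_X\le1/10.$$

Thus $|1-Q_\xi(\tilde q)D_\xi(y)|\le1/2$. Summing the geometric series in step (3), we find

$$\|\tilde t-t_q\|_{V_N}\le2^{-I_N}\|t_q\|_{V_N}\le C\varepsilon N^{-k}.$$

The map $\Psi_N$ is Lipschitz near $0$, uniformly in $N$. The truncation in step (4) adds an error of at most $C\varepsilon2^{-I_N}$. Together with (39), this proves the error bound with a constant that does not depend on the previous level. We take this constant as $C_3$.

The degrees $m(N)=\max\{1,\deg\mathcal P_N\}$ are bounded for $N\le4$. For $N>4$ they satisfy

$$m(N)\le C(\log N)^2N^d\,m(\sqrt N).$$

Induction gives $m(N)\le CN^{2d+1}$.

For large $m$, take $N=c\,m^{1/(2d+1)}$ and use the real part of $\mathcal P_N$. For bounded $m$, use the zero polynomial. This proves the second bound in (10). $\square$

## 5. Examples

The inverse Born series for (6), truncated at order $m$, is a polynomial of degree $m$ in the data. This remains true for any choice of the regularized linear inverses, and for any weights on the terms, provided that these choices do not depend on the data. Theorem 6 applies to all such methods. By Corollary 7, every fixed truncation becomes unbounded on $\mathcal B_\varepsilon$ as the regularization is removed.

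In the all-at-once formulation of [4], the potential and the states are both unknowns, and the forward map is quadratic. Consider $n$ steps of the form (2), with arbitrary bounded linear operators chosen in advance, in spaces where this quadratic map is continuous and the potential lies in $C(\overline\Omega)$. The result is a polynomial of degree at most $2^n$ in the data. Its worst-case error on $\mathcal B_\varepsilon$ is therefore at least

$$c\,2^{-13(k+1)n}\,\varepsilon|\log\varepsilon|^{-k}. \tag{41}$$

So the ratio of convergence to the true potential cannot tend to zero with the initial error.

Our last example is electrical impedance tomography. Let $\Lambda^\gamma$ be the Dirichlet-to-Neumann map of $\nabla\cdot\gamma\nabla$ in $\Omega$. Let $\mathcal G_\varepsilon$ consist of the real $\gamma\in C^\infty(\overline\Omega)$ with $\gamma=1$ on $\partial\Omega$ and $\|\gamma-1\|_{C^k}\le\varepsilon$.

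**Theorem 11.** *Let $d\ge3$, $k\ge2$, and $\varepsilon\le\varepsilon_0(d,k)$. Every continuous real polynomial $Q$ of degree at most $m$, $m\ge1$, on $\mathcal L(H^{1/2}(\partial\Omega),H^{-1/2}(\partial\Omega))$ satisfies*

$$\sup_{\gamma\in\mathcal G_\varepsilon}|Q(\Lambda^\gamma)-\gamma(0)|\ge c\,m^{-13(k+1)}\varepsilon|\log\varepsilon|^{-k}. \tag{42}$$

*Proof.* For small smooth $q$ supported in $\overline B_{1/2}$, let $w$ solve $(-\Delta+q)w=0$ with $w=1$ on $\partial\Omega$, and put $\gamma=w^2$. The Liouville transformation gives

$$\Lambda^\gamma f=\Lambda_0f+F(q)f-(F(q)1)\,f. \tag{43}$$

For large $\sigma$, the right side is a continuous affine function of $F(q)\in Y$. Hence $Q(\Lambda^\gamma)-1=P(F(q))$ for a continuous polynomial $P$ of degree at most $m$.

By elliptic regularity, $q\in\mathcal B_{c\varepsilon}$ implies $\gamma\in\mathcal G_\varepsilon$. We may assume that the left side $\eta$ of (42) is at most $\varepsilon$. Then $P$ satisfies Assumption 1 with $c\varepsilon$ in place of $\varepsilon$.

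Take $h=c\varepsilon N^{-k}h_N$ as in the proof of Theorem 6. The conductivity $\gamma_t=(1+th)^2$ lies in $\mathcal G_\varepsilon$ for $-1\le t\le1$ and corresponds to $q_t=t\Delta h/(1+th)$. Since $k\ge2$, we have $\|q_t\|_\infty\le C\sqrt\varepsilon$ for complex $|t|\le\varepsilon^{-1/2}$. Therefore

$$g(t)=P(F(q_t))+1-\gamma_t(0)$$

is holomorphic and bounded by $4e^{\mathcal N}$ on that disc, and $|g|\le\eta$ on $[-1,1]$. By (30), $g'(0)=\int f\Delta h-2h(0)$ has modulus at least $h(0)$. The Taylor and Bernstein argument in the proof of Theorem 6 now gives (42). $\square$

## 6. Conclusion

Range invariance separates an inverse problem into an ill-posed linear step and a stable nonlinear one. For the Calderón problem with small $C^k$ potentials in a ball of dimension $d\ge3$, no such separation with an injective linear factor exists, even after a polynomial transformation of the data. With exact data, the best polynomial method of any fixed degree has error of order $\varepsilon|\log\varepsilon|^{-k}$. For $k\ge3d+1$ and fixed small $\varepsilon$, the best error lies between two negative powers of the degree, and a frozen Newton method attains the upper bound.

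We have not determined the exact exponent of the degree, and the number $13$ comes from crude estimates. Lemma 3 needs $d\ge3$ to keep the chains apart, so the planar case is not covered. The lower bounds concern polynomial methods only. They do not apply to methods that use division or data-dependent parameter choices, nor to the later iterates of (2) when the reduced forward map is evaluated exactly.
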